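# Root-$n$ inference with the maximum pairwise rank likelihood estimator in the semiparametric transformation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum pairwise rank likelihood estimator of Yu, Li, Chen, Yuan and Qin for the linear transformation model with unknown transformation and unknown error distribution. Those authors bounded its convergence rate by $n^{-1/3}$ and conjectured that the true rate is $n^{-1/2}$. We prove the conjecture under weaker conditions, for both the coefficients and the fitted link, with bounds on all moments. We also derive limit distributions, which show that the rate is exact, and we prove that the bootstrap is consistent. The only continuity required of the covariates is a bounded density for the true index. This requirement cannot be dropped: adding an atom to the design can bring back an $L_2$ error of order at least $n^{-1/3}$.

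## 1 Introduction

Suppose that $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, are independent copies of $Z=(X,Y)$, with $X\in\mathbb R^p$ and $p\ge2$, and that
$$H(Y_i)=X_i^\top\beta_0+\epsilon_i,\qquad \|\beta_0\|=1. \tag{1}$$
The transformation $H$ is strictly increasing, and the error is independent of the covariates with distribution function $F_\epsilon$. Neither $H$ nor $F_\epsilon$ is known. We write $F_0$ for the distribution function of $\epsilon_1-\epsilon_2$.

Model (1) contains the Box–Cox, proportional hazards and proportional odds models. Rank methods such as maximum rank correlation (Han 1987; Sherman 1993) estimate $\beta_0$ at rate $n^{-1/2}$ but give no estimate of $F_0$. Yu et al. (2021) proposed a pairwise rank likelihood that estimates both without a tuning parameter. Their Theorem 1 gives the rate $O_p(n^{-1/3})$, and their Remark 6 conjectures $O_p(n^{-1/2})$. Lacking a limit distribution, they based inference on a second, score-based estimator. To our knowledge, the bound for the likelihood estimator has not been improved since.

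We prove the conjecture and obtain the asymptotic distribution theory for the likelihood estimator itself. The idea is to write the likelihood as an integral of criteria of rank correlation type, one for each level of the link. Each level is a finite-dimensional problem, which we control uniformly in the level.

Section 2 recalls the estimator and related work. Section 3 states the results, and Section 4 discusses their scope. The conditions are listed in the Appendix, and all proofs follow in the supplementary material.

## 2 Existing Results

### 2.1 The pairwise rank likelihood estimator

Put $V_{ij}=X_i-X_j$ and $\Delta_{ij}=1(Y_i>Y_j)$. We abbreviate $V=V_{12}$, $\Delta=\Delta_{12}$ and $T=V^\top\beta_0$. The identity $E(\Delta\mid X_1,X_2)=F_0(T)$ leads to
$$\ell(\beta,F)=\sum_{i\ne j}\Big[\Delta_{ij}\log F(V_{ij}^\top\beta)+(1-\Delta_{ij})\log\{1-F(V_{ij}^\top\beta)\}\Big].$$
Let $\mathcal B$ be a closed set of unit vectors containing $\beta_0$, and let $\mathcal F$ be the class of nondecreasing functions from $\mathbb R$ to $[0,1]$. The estimator $(\widehat\beta,\widehat F)$ maximizes $\ell$ over $\mathcal B\times\mathcal F$, and $\widehat F_\beta$ maximizes $\ell(\beta,\cdot)$. The maximizer is not unique, and our results hold for every measurable choice. With
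$$D^2(\beta,F)=E\{F(V^\top\beta)-F_0(T)\}^2,$$
Theorem 1 of Yu et al. (2021) states that $D(\widehat\beta,\widehat F)$ and $\|\widehat\beta-\beta_0\|$ are $O_p(n^{-1/3})$.

### 2.2 Related methods

Balabdaoui, Durot and Jankowski (2019) obtained the same cube-root bound for least squares in the monotone single index model. Groeneboom and Hendrickx (2018) reached $n^{-1/2}$ in current status regression by replacing maximization with a score equation, and the second estimator of Yu et al. follows that route.

We borrow two known ideas. The first is that projection smooths a discontinuous pairwise criterion. It underlies Sherman (1993), the bootstrap theory of Subbotin (2007), and the pointwise limit for the score-based link estimator in Yu et al. (2021). Chiang and Rafi (2026) study related finite-dimensional problems under multiway dependence. Clémençon, Lugosi and Vayatis (2008) used a bounded density to control the variance of the projection by any power less than one of the excess ranking risk. Our Lemma 5 is an envelope version of their bound with power one.

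The second idea is the mixture representation of proper scoring rules (Schervish 1989; Ehm et al. 2016), together with the optimality of isotonic regression at every level (Jordan, Mühlemann and Ziegel 2022).

## 3 Asymptotic Properties

Conditions C1–C4 in the Appendix follow from the assumptions of Theorem 1 of Yu et al. (2021). Condition C5 says that $\beta_0$ is an interior point of $\mathcal B$.

### 3.1 Convergence rates

**Theorem 1.** *Assume Conditions C1–C4. For each $q\ge1$ there is a constant $C_q$ such that, for all $n\ge2$,*

*(a) $E\{D^q(\widehat\beta,\widehat F)\}\le C_qn^{-q/2}$;*

*(b) $E\|\widehat\beta-\beta_0\|^q\le C_qn^{-q/2}$.*

**Remark 1.** An isotonic estimator rarely has a parametric $L_2$ rate. Here the comparisons involving one subject are spread over the range of the index, so an interval of length $\delta$ receives only a fraction $O(\delta)$ of them. The fluctuation of the criterion is then of order $\delta/\sqrt n$ rather than $\sqrt{\delta/n}$. An atom in the design destroys this effect, as the next result shows.

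**Proposition 1.** *Let $\epsilon\sim N(0,1)$. Let $X=0$ with probability $\alpha\in(0,1)$, and let $X$ be uniform on the unit ball otherwise, so that C1, C3 and C4 hold but C2 fails. Then $D(\widehat\beta,\widehat F)$ is not $o_p(n^{-1/3})$.*

### 3.2 Asymptotic distributions

Let $f$ be the density of $U=X^\top\beta_0$. Then $T$ has the continuous density $g(t)=\int f(u)f(u-t)\,du$. Let $P_u$ be the conditional law of $X$ given $U=u$, with mean $\mu(u)$.

When $g(t)>0$, conditioning on $T=t$ means drawing $u$ from the density $f(u)f(u-t)/g(t)$ and then drawing $X_1\sim P_u$ and $X_2\sim P_{u-t}$ independently. Define
$$\varphi(t)=E(V\mid T=t),\qquad \Omega(t)=\operatorname{var}(V\mid T=t),\qquad w(t)=\frac{F_0'(t)}{F_0(t)\{1-F_0(t)\}},$$
$$\psi(z)=2E\big[w(T)\{V-\varphi(T)\}\{\Delta-F_0(T)\}\mid Z_1=z\big],$$
$$J=E\{w(T)F_0'(T)\Omega(T)\},\qquad \Sigma=\operatorname{var}\psi(Z).$$
Let $J^+$ be the Moore–Penrose inverse of $J$. For $z=(x,y)$, write $u=x^\top\beta_0$ and $e=H(y)-u$, and put
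$$a_t(z)=\{F_\epsilon(e+t)-F_0(t)\}f(u-t),\qquad \zeta_t=a_t-a_{-t}.$$
The functions $\psi$ and $\zeta_t$ are bounded and have mean zero.

**Theorem 2.** *Assume Conditions C1–C5.*

*(a) Both $J$ and $\Sigma$ have rank $p-1$, with null space spanned by $\beta_0$, and*
$$\sqrt n(\widehat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^nJ^+\psi(Z_i)+o_p(1)\rightsquigarrow N(0,J^+\Sigma J^+).$$

*(b) For every $t$ with $g(t)>0$,*
$$\sqrt n\{\widehat F(t)-F_0(t)\}=\frac1{\sqrt n}\sum_{i=1}^n\Big\{\frac{\zeta_t(Z_i)}{g(t)}-F_0'(t)\varphi(t)^\top J^+\psi(Z_i)\Big\}+o_p(1).$$

*(c) Let $(B,\mathbb Z)$ be the centered Gaussian element of $\mathbb R^p\times L_2(g\,dt)$ with the covariance of $(J^+\psi(Z),\zeta_\cdot(Z)/g)$. Then*
$$nD^2(\widehat\beta,\widehat F)\rightsquigarrow B^\top E\{F_0'(T)^2\Omega(T)\}B+\int\mathbb Z(t)^2g(t)\,dt.$$

*(d) $2n^{-1}\{\ell(\widehat\beta,\widehat F)-\ell(\beta_0,\widehat F_{\beta_0})\}\rightsquigarrow B^\top JB$.*

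**Remark 2.** The limits in (a) and (c) are nonzero almost surely, so both rates in Theorem 1 are exact. The kernel defining $\psi$ is that of the score-based estimator of Yu et al., multiplied by $w(T)$. This weight is constant when $F_0$ is logistic, as in the proportional hazards model.

### 3.3 Bootstrap inference

Let $\widehat\beta^*$ be the estimator computed from $n$ subjects drawn with replacement from the data. No correction is made for repeated subjects.

**Theorem 3.** *Assume Conditions C1–C5. Given the data, the law of $\sqrt n(\widehat\beta^*-\widehat\beta)$ converges weakly to $N(0,J^+\Sigma J^+)$, and its covariance matrix converges to $J^+\Sigma J^+$, both in probability.*

Bootstrap standard errors and percentile intervals are therefore asymptotically valid for each coordinate with $|\beta_{0k}|<1$.

## 4 Discussion

The maximum pairwise rank likelihood estimator supports ordinary root-$n$ inference, and no switch to a score equation is needed for this purpose. The covariates may be partly discrete. The index density may be discontinuous, and its support may have gaps. We make no claim of semiparametric efficiency. Like Yu et al. (2021), we assume bounded covariates. Unbounded covariates would require a separate analysis of link values near 0 and 1.

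## Appendix: Technical Conditions

**Condition C1.** In (1), $H$ is strictly increasing, $\epsilon$ is independent of $X$, and $X$ is bounded.

**Condition C2.** $X^\top\beta_0$ has a density $f$ bounded by a constant $L$.

**Condition C3.** $F_0$ is continuously differentiable, and $F_0'>0$ on the support of $T$.

**Condition C4.** $E\{\operatorname{var}(V\mid T)\}$ has rank $p-1$.

**Condition C5.** $\beta_0$ is interior to $\mathcal B$ relative to the unit sphere.

**Remark 3.** Conditions 0 and 1 of Yu et al. (2021) give C1. Their Conditions 2 and 6 are uniform in $\beta$, and at the single point $\beta_0$ they give C2 and C4. Their Condition 5 requires two derivatives and implies C3. We do not need their Conditions 3 and 4. In particular, identifiability is a consequence of Lemma 4 below.

---

# Supplementary Material

## S1 Notation and Preliminary Results

Conditions C1–C4 are in force in Sections S1–S4. We write $P$ for the law of $Z$, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ for the empirical process, and $\|\cdot\|_q$ for the $L_q$ norm. Constants in $\lesssim$ may depend on the model and on fixed numbers such as $q$ and $M$. They do not depend on $n,t,\delta,\beta$ or $F$, except when a level $t$ has been fixed. Choose $K$ with $\|V\|\le K-1$. All sets of vectors $v$ are understood as subsets of the ball $\{\|v\|\le K-1\}$.

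The error has a density. Indeed, convolving its law with the uniform law on $[0,s]$ gives a density with squared $L_2$ norm
$$s^{-2}E(s-|\epsilon_1-\epsilon_2|)_+\le\{F_0(s)-F_0(-s)\}/s=O(1),$$
and any weak $L_2$ limit point as $s\downarrow0$ is a density of $\epsilon$.

We use the identities $F_0(t)=EF_\epsilon(\epsilon+t)=1-F_0(-t)$ only near the support of $T$. We may therefore redefine $F_0$ outside a small neighborhood of this compact set so that it is a $C^1$ bijection from $\mathbb R$ to $(0,1)$ with $F_0'>0$. Then $F_0'\asymp1$ on $[-K,K]$.

A class $\mathcal G$ is *of VC type with envelope $G$* if its members are bounded by $G$ in absolute value and its covering numbers satisfy $N(\varepsilon\|G\|_{Q,2},\mathcal G,L_2(Q))\le(C/\varepsilon)^C$ for all finitely supported $Q$ and $0<\varepsilon\le1$. Our classes are built from half-spaces and satisfy the usual measurability requirements. The first lemma collects published inequalities.

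**Lemma 1.** *Let $\mathcal G$ be of VC type with envelope $G\lesssim1$, and let $q\ge2$. Suprema are over $h\in\mathcal G$.*

*(a) $E\sup|\mathbb G_nh|\lesssim\|G\|_2$ and $\big\|\sup|\mathbb G_nh|\big\|_q\lesssim\|G\|_2+n^{-1/2}$.*

*(b) $E\sup|\mathbb G_nh|\lesssim\big\|\sup|h|\big\|_2^{1/2}$.*

*(c) If $\mathcal G$ consists of symmetric kernels, the functions $z\mapsto Eh(z,Z)$ form a class of VC type with envelope $EG(z,Z)$. The degenerate Hoeffding projections $h^\circ$ satisfy $\big\|\sup|\sum_{i\ne j}h^\circ(Z_i,Z_j)|\big\|_q\lesssim n\|G\|_q$.*

Parts (a) and (b) follow from Theorem 2.14.1 and Proposition A.1.6 of van der Vaart and Wellner (1996). For (b), the entropy integral up to $\delta$ is $O(\delta^{1/2})$. Part (c) is Lemma 5.4 and Corollary 5.6 of Chen and Kato (2020).

The next lemma takes the place of smoothness assumptions on the design.

**Lemma 2.** *Let $S$ be a bounded random vector such that $S^\top\beta_0$ has a density $f_S$. Let $Q_u$ be the law of $S$ given $S^\top\beta_0=u$. The following holds for almost every $u$.*

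*Let $s_k\downarrow0$, and let $\phi_k(y,v)$ be uniformly bounded Borel functions that vanish when $|y|$ exceeds a fixed bound. Suppose that $\phi_k(y_k,v_k)\to\phi(y,v)$ whenever $(y_k,v_k)\to(y,v)$, apart from finitely many $y$ for each $v$. Then*
$$s_k^{-1}E\phi_k\big((S^\top\beta_0-u)/s_k,S\big)\to f_S(u)\iint\phi(y,v)\,dy\,Q_u(dv).$$

*Proof.* Take a countable dense set of continuous functions $\chi$ on a closed ball containing $S$, including $\chi=1$. Almost every $u$ is a Lebesgue point of all the functions $u\mapsto f_S(u)\int\chi\,dQ_u$.

At such a point, the measures $s_k^{-1}P\{((S^\top\beta_0-u)/s_k,S)\in\cdot\}$, restricted to $|y|\le C$, converge weakly to $f_S(u)\,dy\,Q_u(dv)$. This holds for product test functions by Lebesgue differentiation, and then for all continuous ones by the Stone–Weierstrass theorem. The exceptional pairs $(y,v)$ are null for the limit measure, so the extended continuous mapping theorem applies. ∎

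## S2 Proof of Theorem 1

Lemma 3 splits the likelihood into levels, and Lemma 4 relates $D$ to $\beta$. Lemmas 5 and 6 control the fluctuations uniformly in the level.

For a unit vector $\beta$, let $\mathcal A(\beta)$ consist of the sets $\{v^\top\beta>s\}$ and $\{v^\top\beta\ge s\}$ with *threshold* $s\in[-K,K]$. It includes the empty set and the whole ball. For $t\in\mathbb R$ put
$$A_t=\{v:v^\top\beta_0>t\},\qquad A_t^{\beta,F}=\{v:F(v^\top\beta)>F_0(t)\}\in\mathcal A(\beta),$$
$$m_{t,A}(Z_1,Z_2)=\{\Delta-F_0(t)\}\{1_A(V)-1_{A_t}(V)\},\qquad M_{n,t}(A)=\frac{\sum_{i\ne j}m_{t,A}(Z_i,Z_j)}{n(n-1)},$$
$$d_t(A)=-EM_{n,t}(A)=E\big[|F_0(T)-F_0(t)|\,1(V\in A\triangle A_t)\big].$$
We also write $\widehat A_t=A_t^{\widehat\beta,\widehat F}$, $\bar t=(-K)\vee(t\wedge K)$, and
$$L_n(\beta,F)=\frac{\ell(\beta,F)-\ell(\beta_0,F_0)}{n(n-1)},\qquad \Gamma_{n,t}(\beta)=\max_{A\in\mathcal A(\beta)}M_{n,t}(A).$$

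**Lemma 3.** *Let $\beta$ be a unit vector and $F\in\mathcal F$.*

*(a) $L_n(\beta,F)=\int w(t)M_{n,t}(A_t^{\beta,F})\,dt$ and $D^2(\beta,F)=2\int F_0'(t)d_t(A_t^{\beta,F})\,dt$.*

*(b) If $F$ maximizes $\ell(\beta,\cdot)$, then $M_{n,t}(A_t^{\beta,F})=\Gamma_{n,t}(\beta)$ for every $t$.*

*(c) There is a fixed positive integrable function $\nu$ such that $w(t)M_{n,t}(A)\le\nu(t)M_{n,\bar t}(A)$ for all $t$ and $A$, and*
$$D^2(\beta,F)\asymp\int\nu(t)d_{\bar t}(A_t^{\beta,F})\,dt.$$

*Proof.* For $c\in[0,1]$ and $c_0\in(0,1)$,
$$\Delta\log\frac c{c_0}+(1-\Delta)\log\frac{1-c}{1-c_0}=\int_0^1\frac{\Delta-a}{a(1-a)}\{1(c>a)-1(c_0>a)\}\,da,$$
where both sides may be $-\infty$. Also
$$(c-c_0)^2=2\int_0^1|a-c_0|\,|1(c>a)-1(c_0>a)|\,da.$$
Substituting $a=F_0(t)$ gives (a).

For (b), the fitted values $F_{ij}=F(V_{ij}^\top\beta)$ are the isotonic regression of the $\Delta_{ij}$. Hence $\sum(\Delta_{ij}-F_{ij})1_A(V_{ij})\le0$ for $A\in\mathcal A(\beta)$, with equality for superlevel sets of the fit (Robertson, Wright and Dykstra 1988, Sections 1.3 and 1.5). Thus, for any $a$,
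$$\sum(\Delta_{ij}-a)1_A(V_{ij})\le\sum(F_{ij}-a)_+=\sum(\Delta_{ij}-a)1(F_{ij}>a).$$

For (c), take $\nu=w\kappa$, where $\kappa=1$ on $[-K,K]$, and
$$\kappa(t)=\frac{F_0(t)}{F_0(-K)}\quad(t<-K),\qquad \kappa(t)=\frac{1-F_0(t)}{1-F_0(K)}\quad(t>K).$$
For $t<-K$, the set $A_t$ is the whole ball and $F_0(t)-\Delta\le\kappa(t)\{F_0(-K)-\Delta\}$. For $t>K$, it is empty and $\Delta-F_0(t)\le\kappa(t)\{\Delta-F_0(K)\}$. This proves the inequality. The remaining claims hold because $\nu\asymp F_0'$ on $\mathbb R$ and, since $|T|\le K-1$, $d_t(A)\asymp d_{\bar t}(A)$. ∎

**Lemma 4.** *$\|\beta-\beta_0\|\lesssim D(\beta,F)$ for all unit vectors $\beta$ and all $F\in\mathcal F$.*

*Proof.* Write $\beta=\beta_0\cos\theta+b\sin\theta$, with $b$ a unit vector orthogonal to $\beta_0$ and $\theta\in[0,\pi]$. Let $(V',T')$ be an independent copy of $(V,T)$, and put
$$\Pi(\theta,b)=P(T>T',\ V^\top\beta\le V'^\top\beta).$$
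Let $h(v)=F(v^\top\beta)-F_0(v^\top\beta_0)$. On the event above, monotonicity of $F$ gives
$$0<T-T'\lesssim F_0(T)-F_0(T')\le|h(V)|+|h(V')|.$$
Since $g\le L$, it follows that
$$\Pi(\theta,b)\le2P\{|T-T'|\le C|h(V)|\}\lesssim E|h(V)|\le D(\beta,F).$$

As $\|\beta-\beta_0\|\le\theta$, it remains to show that $\Pi(\theta,b)\gtrsim\theta$. The event equals $\{T>T',\ (T-T')\cot\theta\le(V'-V)^\top b\}$, so it increases with $\theta$. By compactness it suffices to treat sequences $\theta_k\downarrow0$ and $b_k\to b$.

Condition on $V'$ and apply Lemma 2 with $S=V$, $s_k=\tan\theta_k$ and $\phi_k(y,v)=1\{0<y\le(V'-v)^\top b_k\}$. Fatou's lemma gives
$$\liminf_k\frac{\Pi(\theta_k,b_k)}{\theta_k}\ge\int g(t)^2E\big[\{(V'-V)^\top b\}_+\mid T=T'=t\big]\,dt.$$
The right side vanishes only if $b^\top\Omega(T)b=0$ almost surely. Since $\Omega(T)\beta_0=0$, Condition C4 excludes this. ∎

For $|t|\le K$ and $\delta>0$, define the local class
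$$\mathcal A_t(\delta)=\{A:\ A\in\mathcal A(\beta)\text{ for some }\|\beta-\beta_0\|\le\delta,\ \ d_t(A)\le\delta^2\}.$$
Let $[t^-,t^+]$ be the set of $s\in[-K,K]$ with $\int_t^s\{F_0(y)-F_0(t)\}g(y)\,dy\le\delta^2$. Put
$$I_t(\delta)=[t^--2K\delta,\ t^++2K\delta],\qquad \pi_{t,\delta}(x)=\sum_{k=1}^2P\{T\in I_t(\delta)\mid X_k=x\}.$$

Call a level $t$ *regular* if $g(t)>0$, and *null* if it is a Lebesgue density point of the closed set $\{g=0\}$. Almost every level is regular or null, and $\pm K$ are null.

**Lemma 5.** *Let $|t|\le K$.*

*(a) For $A\in\mathcal A_t(\delta)$, the threshold lies in $I_t(\delta)$, and $A\triangle A_t\subset\{v:v^\top\beta_0\in I_t(\delta)\}$.*

*(b) $\|\pi_{t,\delta}\|_2\lesssim\delta$. At a null level, $\|\pi_{t,\delta}\|_2=o(\delta)$ as $\delta\downarrow0$.*

*(c) $I_t(\delta)$ has length $O(\delta)$, uniformly in a neighborhood of any regular level.*

*(d) If $t\ne0$, then $0\notin I_t(\delta)$ for small $\delta$.*

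*Proof.* Let $A$ have normal $\beta$ and threshold $s$. We have $|v^\top\beta-v^\top\beta_0|\le K\delta$. If $s>t+K\delta$, then $\{t<v^\top\beta_0<s-K\delta\}\subset A_t\setminus A$, so $d_t(A)\le\delta^2$ forces $s-K\delta\le t^+$. The same argument on the left gives $s\in[t^--K\delta,t^++K\delta]$. Part (a) follows.

As $\delta\downarrow0$, the compact intervals $I_t(\delta)$ decrease either to $\{t\}$ or to an interval on which $g=0$. Since $g(0)=\int f^2>0$, this gives (d). Near a regular level, the integral defining $t^\pm$ is at least a constant times $(s-t)^2$, which gives (c).

For (b), put
$$h(x)=E\{|T-t|1(t^-\le T\le t^+)\mid X_1=x\},$$
$$\vartheta=\sup_{y>0}\,y^{-1}\operatorname{Leb}\{s\in I_t(\delta):|s-t|\le y,\ g(s)>0\}\le2.$$
The definition of $t^\pm$ gives $Eh(X)\lesssim\delta^2$. For almost every $x$, the conditional density of $T$ is at most $L$ and vanishes almost everywhere on $\{g=0\}$. Therefore
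$$P(t^-\le T\le t^+\mid X_1=x)\le\inf_{y>0}\{L\vartheta y+h(x)/y\}=2\{L\vartheta h(x)\}^{1/2}.$$
The two end pieces of $I_t(\delta)$ have conditional probability at most $4KL\delta$, with mean at most $4K\delta\sup_{I_t(\delta)}g$. Conditioning on $X_2$ is identical. Hence
$$\|\pi_{t,\delta}\|_2^2\lesssim\delta^2\Big(\vartheta+\sup_{I_t(\delta)}g\Big),$$
which proves the first claim.

At a null level, both $\sup_{I_t(\delta)}g$ and $\operatorname{Leb}(I_t(\delta)\cap\{g>0\})$ tend to zero. The latter limit controls the ratio defining $\vartheta$ for $y$ bounded away from zero, and the density point property controls it for small $y$. Thus $\vartheta\to0$. ∎

Let $\bar m_{t,A}(z)=Em_{t,A}(z,Z)+Em_{t,A}(Z,z)$. The Hoeffding decomposition reads
$$M_{n,t}(A)+d_t(A)=n^{-1/2}\mathbb G_n\bar m_{t,A}+R_{n,t}(A), \tag{S1}$$
where $R_{n,t}(A)$ is the U-statistic of the degenerate projection $m^\circ_{t,A}$ of the symmetrized kernel. Put
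$$\omega_{n,t}(\delta)=\sup_{A\in\mathcal A_t(\delta)}|M_{n,t}(A)+d_t(A)|.$$

**Lemma 6.** *Let $|t|\le K$ and $q\ge2$.*

*(a) $\|\omega_{n,t}(\delta)\|_q\lesssim\delta/\sqrt n$ for $\delta\ge n^{-1/2}$.*

*(b) At a null level, $n\omega_{n,t}(M/\sqrt n)=o_p(1)$ for every fixed $M$.*

*(c) For fixed $\gamma>0$, the nonnegative variable*
$$W_{n,t}(\gamma)=n\sup_{\|\beta\|=1,\ A\in\mathcal A(\beta)}\Big[|M_{n,t}(A)+d_t(A)|-\gamma\{d_t(A)+\|\beta-\beta_0\|^2\}\Big]$$
*satisfies $\|W_{n,t}(\gamma)\|_q\lesssim1$.*

*Proof.* Half-spaces form a VC class. By Lemma 5(a), the kernels $m_{t,A}$ with $A\in\mathcal A_t(\delta)$ are therefore of VC type with envelope $1\{T\in I_t(\delta)\}$, with constants depending only on $p$. The same holds after symmetrizing the kernels and the envelope. Lemma 5(b) gives $P\{T\in I_t(\delta)\}\lesssim\delta$, so Lemma 1(c) yields
$$\Big\|n\sup_{A\in\mathcal A_t(\delta)}|R_{n,t}(A)|\Big\|_q\lesssim\delta^{1/q}. \tag{S2}$$
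The functions $\bar m_{t,A}$ are of VC type with envelope $\pi_{t,\delta}$. Parts (a) and (b) now follow from (S1), (S2), Lemma 1(a) and Lemma 5(b).

For (c), put $\xi_j=2^{-j}n\omega_{n,t}(2^j/\sqrt n)$. By (a), each moment of $\xi_j$ is bounded uniformly in $j\ge0$. Split the supremum according to whether $n\{d_t(A)+\|\beta-\beta_0\|^2\}$ lies in $[0,1]$ or in $(4^{j-1},4^j]$ for some $j\ge1$. Since $x-y\le x^3/y^2$ for $x\ge0$ and $y>0$,
$$W_{n,t}(\gamma)\le\xi_0\vee\sup_{j\ge1}(2^j\xi_j-\gamma4^{j-1})\le\xi_0+16\gamma^{-2}\sum_{j\ge1}2^{-j}\xi_j^3.$$
Minkowski's inequality completes the proof. ∎

*Proof of Theorem 1.* Let $\mathcal E_n=\int\nu(t)d_{\bar t}(\widehat A_t)\,dt$. Lemmas 3(c) and 4 give $D^2(\widehat\beta,\widehat F)\asymp\mathcal E_n$ and $\|\widehat\beta-\beta_0\|^2\int\nu\le C\mathcal E_n$. Take $\gamma=1/(2+2C)$. Then
$$0\le L_n(\widehat\beta,\widehat F)\le\int\nu(t)M_{n,\bar t}(\widehat A_t)\,dt\le-\frac12\mathcal E_n+\frac1n\int\nu(t)W_{n,\bar t}(\gamma)\,dt.$$
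By Lemma 6(c) and Minkowski's inequality, $\|n\mathcal E_n\|_q\lesssim1$ for every $q$. Both assertions follow. ∎

## S3 Proof of Theorem 2

We first expand the criterion at a single level, and then integrate over levels. For regular $t$ put
$$\lambda(t)=F_0'(t)g(t),\qquad \eta_t(z)=a_t(z)\{x-\mu(u-t)-\varphi(t)\}.$$
On the regular levels, $\varphi$ is odd, while $g$, $F_0'$ and $w$ are even. For a unit vector $\beta$ we write $b=\sqrt n(\beta-\beta_0)$.

**Lemma 7.** *Fix a regular level $t$ and $c\in\mathbb R$, and let $t_n=t+c/\sqrt n$. Let $A\in\mathcal A(\beta)$ have threshold $t_n+r/\sqrt n$, and put $\rho=r-\varphi(t)^\top b$. Uniformly for bounded $(b,r)$,*
$$nd_{t_n}(A)=\tfrac12\lambda(t)\{b^\top\Omega(t)b+\rho^2\}+o(1), \tag{S3}$$
$$n\{M_{n,t_n}(A)+d_{t_n}(A)\}=b^\top\mathbb G_n(\eta_t+\eta_{-t})-\rho\,\mathbb G_n\zeta_t+o_p(1). \tag{S4}$$

*Proof.* With $y=\sqrt n(T-t)$,
$$1_A(V)-1_{A_{t_n}}(V)=1(y>c+r-V^\top b)-1(y>c),$$
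where the first inequality is weak if $A$ is closed. This function vanishes for large $|y|$. Its integral over $y$ is $V^\top b-r$, and the integral of its absolute value against $|y-c|$ is $(V^\top b-r)^2/2$. Furthermore,
$$E(\Delta\mid Z_1=z,X_2)=F_\epsilon(e+T),\qquad E(\Delta\mid X_1,Z_2=z)=1-F_\epsilon(e-T).$$

Because $U$ has a density, Lemma 2 with $S=X$ applies at both points $u\mp t$ for almost every $z$. Apply it along arbitrary convergent sequences of $(b,r)$. For almost every $z$ this gives, uniformly for bounded $(b,r)$,
$$\begin{aligned}\sqrt n\,\bar m_{t_n,A}(z)&=a_t(z)[\{x-\mu(u-t)\}^\top b-r]+a_{-t}(z)[\{x-\mu(u+t)\}^\top b+r]+o(1)\\&=b^\top(\eta_t+\eta_{-t})(z)-\rho\,\zeta_t(z)+o(1),\end{aligned} \tag{S5}$$
and
$$\begin{aligned}&nE\big[|F_0(T)-F_0(t_n)|1(V\in A\triangle A_{t_n})\mid X_1=x\big]\\&\qquad=\tfrac12F_0'(t)f(u-t)\int\{(x-x')^\top b-r\}^2P_{u-t}(dx')+o(1).\end{aligned}$$
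All terms are uniformly bounded, since the conditional density of $T$ is at most $L$. Integrating the last display over $x$ proves (S3).

By (S3), the sets under consideration lie in $\mathcal A_{t_n}(M/\sqrt n)$ for some $M$. By Lemma 5(c), the envelope $\sqrt n\,\pi_{t_n,M/\sqrt n}$ is bounded. The remainders in (S5) are thus differences between a bounded class of VC type and a bounded finite-dimensional class, so they are of VC type with a constant envelope.

Their supremum tends to zero in $L_2(P)$ by dominated convergence. Lemma 1(b) shows that their empirical process is uniformly $o_p(1)$. Together with (S1) and (S2), this proves (S4). ∎

**Lemma 8.** *Let $Q_n=\int_{g>0}(\mathbb G_n\zeta_t)^2/g(t)\,dt$. There are random variables $c_n$, not depending on $\beta$, such that the following hold uniformly for $\|b\|\le M$ and over all choices of $\widehat F_\beta$.*

*(a) $nL_n(\beta,\widehat F_\beta)=b^\top\mathbb G_n\psi-\tfrac12b^\top Jb+c_n+o_p(1)$.*

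*(b) $nD^2(\beta,\widehat F_\beta)=b^\top E\{F_0'(T)^2\Omega(T)\}b+Q_n+o_p(1)$.*

*(c) In the setting of Lemma 7, every maximizer of $M_{n,t_n}$ over $\mathcal A(\beta)$ has $r=\varphi(t)^\top b-\mathbb G_n\zeta_t/\lambda(t)+o_p(1)$.*

*Proof.* *Step 1: localization.* Let $|t|\le K$, and let $A$ maximize $M_{n,t}$ over $\mathcal A(\beta)$. The competitor $A^0=\{v^\top\beta>t\}$ differs from $A_t$ only where $|v^\top\beta_0-t|\le K\|b\|/\sqrt n$. Hence
$$nd_t(A^0)\lesssim\|b\|^2\sup\{g(s):|s-t|\le K\|b\|/\sqrt n\}. \tag{S6}$$
With $W=W_{n,t}(1/2)$, we obtain
$$-W-C\|b\|^2\le nM_{n,t}(A^0)\le nM_{n,t}(A)\le W+\tfrac12\|b\|^2-\tfrac12nd_t(A).$$
Consequently,
$$n|\Gamma_{n,t}(\beta)|+nd_t(A)\lesssim W_{n,t}(1/2)+\|b\|^2. \tag{S7}$$
For large $M'$, all maximizers with $\|b\|\le M$ therefore lie in $\mathcal A_t(M'/\sqrt n)$, except on an event whose probability is small uniformly in $n$ and $t$.

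*Step 2: regular levels.* Apply Step 1 at $t_n$. By Lemma 5(a) and (c), the maximizing $r$ is uniformly $O_p(1)$. Lemma 7 approximates $nM_{n,t_n}$ by a strictly concave quadratic in $\rho$, with maximum at $-\mathbb G_n\zeta_t/\lambda(t)=O_p(1)$. This proves (c). Taking $c=0$ also gives
$$\begin{aligned}n\Gamma_{n,t}(\beta)&=b^\top\mathbb G_n(\eta_t+\eta_{-t})-\tfrac12\lambda(t)b^\top\Omega(t)b+\frac{(\mathbb G_n\zeta_t)^2}{2\lambda(t)}+o_p(1),\\ nd_t(A)&=\tfrac12\lambda(t)b^\top\Omega(t)b+\frac{(\mathbb G_n\zeta_t)^2}{2\lambda(t)}+o_p(1).\end{aligned} \tag{S8}$$

*Step 3: null levels.* Here (S6) gives $nd_t(A^0)=o(1)$. Step 1 and Lemma 6(b) yield
$$o_p(1)=nM_{n,t}(A^0)\le n\Gamma_{n,t}(\beta)=-nd_t(A)+o_p(1).$$
Thus (S8) holds with both main terms replaced by zero.

*Step 4: integration.* Let $\varrho_{n,t}$ be the supremum of the two absolute errors in (S8), over $\|b\|\le M$ and all maximizers. For almost every $t$ it tends to zero in probability. For fixed $t$, it is bounded in $L_2$ by (S7) and the boundedness of $\eta_t$ and $\zeta_t$. Hence $E\varrho_{n,t}\to0$.

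Since $Ea_t^2\le Ef(U-t)^2\le Lg(t)$, we have
$$E(\mathbb G_n\zeta_t)^2\le4Lg(t). \tag{S9}$$
With (S7), this gives $E\varrho_{n,t}\lesssim1$ uniformly in $n$ and $t$. Dominated convergence now shows that $\int_{-K}^K\varrho_{n,t}\,dt=o_p(1)$.

For $|t|>K$, Lemma 3(c) gives $0\le w(t)\Gamma_{n,t}(\beta)\le\nu(t)\Gamma_{n,\bar t}(\beta)$. Because superlevel sets are nested, also $d_t(A_t^{\beta,F})\lesssim d_{\bar t}(A_{\bar t}^{\beta,F})$. By Step 3 at $\pm K$, these levels contribute $o_p(1/n)$ to both integrals in Lemma 3(a).

Finally, integrate the two lines of (S8) against $w$ and $2F_0'$, respectively. Since $\int_{g>0}w(\eta_t+\eta_{-t})\,dt=\psi$ and $\int_{g>0}w\lambda\Omega\,dt=J$, Lemma 3(a) and (b) give the first two assertions. ∎

*Proof of Theorem 2.* We begin with the ranks. The claim for $J$ follows from C3 and C4. Clearly $\beta_0^\top\psi=0$. Suppose that $b^\top\psi(Z)=0$ almost surely for some $b\in\mathbb R^p$, and put
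$$k_x(t)=w(t)f(u-t)\,b^\top\{x-\mu(u-t)-\varphi(t)\}1\{g(t)>0\},\qquad \chi_x(e)=\int k_x(t)F_\epsilon(e+t)\,dt.$$
The function $\chi_x$ is Lipschitz, and $b^\top\psi(z)=2\{\chi_x(e)-E\chi_x(\epsilon)\}$. So $\chi_x(\epsilon)$ is almost surely constant for almost every $x$. A Lipschitz function has derivative zero almost everywhere on a level set. As $\epsilon$ has a density, $\chi_x'(\epsilon)=0$ almost surely.

Differentiating $E\chi_x(\epsilon+s)=\int k_x(t)F_0(t+s)\,dt$ at $s=0$ gives
$$E\big[w(T)F_0'(T)\,b^\top\{V-\varphi(T)\}\mid X_1\big]=0.$$
By antisymmetry, the same holds given $X_2$. Multiplying the variable in brackets by $b^\top(X_1-X_2)$ and taking expectations yields $b^\top Jb=0$. Hence $b$ is a multiple of $\beta_0$.

Next, $\widehat b=\sqrt n(\widehat\beta-\beta_0)$ is $O_p(1)$ by Theorem 1, and $\beta_0^\top\widehat b=-\|\widehat b\|^2/(2\sqrt n)=o_p(1)$. Let $\widetilde b=J^+\mathbb G_n\psi$, which is orthogonal to $\beta_0$. The unit vector in the direction $\beta_0+\widetilde b/\sqrt n$ has local parameter $\widetilde b+o_p(1)$. By C5 it belongs to $\mathcal B$ with probability tending to one. Comparing it with $\widehat\beta$ in Lemma 8(a) gives
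$$(\widehat b-\widetilde b)^\top J(\widehat b-\widetilde b)=o_p(1).$$
Thus $\widehat b=\widetilde b+o_p(1)$, which proves (a). Evaluating Lemma 8(a) at $\widehat b$ and at $0$ proves (d).

By (S9), $\zeta_\cdot(Z)/g$ has finite second moment in $L_2(g\,dt)$. Part (c) follows from Lemma 8(b) and the central limit theorem in a separable Hilbert space.

For (b) we use the usual switching relation. Let $s_n(c)=\inf\{s:\widehat F(s)>F_0(t+c/\sqrt n)\}$, truncated to $[-K,K]$. For each fixed $c$, Lemmas 3(b) and 8(c) give
$$\sqrt n\{s_n(c)-t\}=c+r_n+o_p(1),\qquad r_n=\varphi(t)^\top\widehat b-\mathbb G_n\zeta_t/\lambda(t)=O_p(1).$$
If $s_n(c)<t$, then $\widehat F(t)>F_0(t+c/\sqrt n)$. If $s_n(c)>t$, then $\widehat F(t)\le F_0(t+c/\sqrt n)$. Applying this on arbitrarily long and fine finite grids of $c$ gives
$$\sqrt n\,[F_0^{-1}\{\widehat F(t)\}-t]=-r_n+o_p(1).$$
The delta method completes the proof. ∎

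## S4 Proof of Theorem 3

We repeat the proofs of Theorems 1 and 2(a) for the bootstrap sample. We work on the joint probability space of data and resampling, and keep all centering at $P$. Lemmas 2–5 and the decomposition (S1) are unaffected, with $\mathbb G_n$ replaced by
$$\mathbb G_n^\dagger=\sqrt n(\mathbb P_n^*-P)=\sqrt n(\mathbb P_n^*-\mathbb P_n)+\mathbb G_n.$$
Only the bounds for the two random terms in (S1) need checking.

For the linear term, apply Lemma 1 conditionally under $\mathbb P_n$, and then use Jensen's inequality. For the $L_q$ bound, also use
$$\|\mathbb P_nG^2\|_q\lesssim\|G\|_2^2+n^{-1},$$
which follows from Lemma 1(a) for the single function $G^2$. Thus Lemma 1(a) and (b) hold for $\mathbb G_n^\dagger$. Moreover $E(\mathbb G_n^\dagger h)^2\le2Ph^2$, which replaces (S9).

For the remainder, let $N_i$ be the number of times subject $i$ is drawn. These counts are independent of the data, and
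$$n(n-1)R^*_{n,t}(A)=\sum_{i\ne j}N_iN_jm^\circ_{t,A}(Z_i,Z_j)+\sum_iN_i(N_i-1)m^\circ_{t,A}(Z_i,Z_i).$$

Consider the $L_q$ norm, over the data, of the supremum of the absolute value of the first sum over $\mathcal A_t(\delta)$. This norm is convex in each weight separately. Its maximum over $[0,\max_iN_i]^n$ is therefore attained at a vertex, where Lemma 1(c) applies to a subsample. Since $\|\max_iN_i\|_{2q}\lesssim\log n$, the first sum contributes to $\|n\sup|R^*_{n,t}|\|_q$ at most a constant times
$$\delta^{1/q}\log^2n\le\sqrt n\,\delta\cdot n^{-1/(2q)}\log^2n\qquad(\delta\ge n^{-1/2}).$$

For the second sum,
$$|m^\circ_{t,A}(z,z)|\le1\{0\in I_t(\delta)\}+\pi_{t,\delta}(x)+E\pi_{t,\delta}(X).$$
The counts have bounded moments, so this sum contributes $O(1)$ to $n\sup|R^*_{n,t}|$ in every $L_q$. If $t\ne0$ and $\delta\to0$, it contributes $o(1)$ in $L_1$, by Lemma 5(b) and (d).

We have shown that $\|n\sup|R^*_{n,t}|\|_q\lesssim\sqrt n\,\delta$ for $\delta\ge n^{-1/2}$. We have also shown that $n\sup|R^*_{n,t}|=o_p(1)$ when $t\ne0$ and $\delta=M/\sqrt n$. These are the only consequences of (S2) needed for Theorems 1 and 2(a), because the single level $t=0$ does not affect the integrals.

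Hence $\sqrt n(\widehat\beta^*-\beta_0)$ has bounded moments and equals $J^+\mathbb G_n^\dagger\psi+o_p(1)$. It follows that
$$\sqrt n(\widehat\beta^*-\widehat\beta)-J^+\sqrt n(\mathbb P_n^*-\mathbb P_n)\psi$$
is $o_p(1)$ and bounded in $L_4$, so it tends to zero in $L_2$. Its conditional second moment is therefore $o_p(1)$. Both assertions now follow from the corresponding facts for the bootstrap of a sample mean (Bickel and Freedman 1981). ∎

## S5 Proof of Proposition 1

Lemma 3 does not use C2. Lemma 4 remains true, as is seen by restricting $D$ to pairs with both covariates nonzero. Suppose that $D(\widehat\beta,\widehat F)=o_p(n^{-1/3})$. We derive contradictory bounds on $L_n(\widehat\beta,\widehat F)$.

*Upper bound.* Pairs with $V_{ij}=0$ contribute a nonpositive amount to $L_n$, because $\Delta_{ij}+\Delta_{ji}=1$ and $F_0(0)=1/2$. For this step, insert the factor $1(V\ne0)$ in $m_{t,A}$ and $d_t$.

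On $\{V\ne0\}$, the variable $T$ has a bounded subprobability density, which we use as $g$. Lemma 5(a) is unchanged. The proof of Lemma 5(b), without conditioning, gives $P\{T\in I_t(\delta),V\ne0\}\lesssim\delta$. Lemma 1 then yields $\|\omega_{n,t}(\delta)\|_2\lesssim(\delta/n)^{1/2}$ for $\delta\ge1/n$.

Choose $1/n\le\delta_n=o(n^{-1/3})$ with $D(\widehat\beta,\widehat F)=o_p(\delta_n)$. Put
$$\xi_{n,t}=\sum_{j\ge0}2^{1-j}\omega_{n,t}(2^j\delta_n),$$
so that $\|\xi_{n,t}\|_2\lesssim(\delta_n/n)^{1/2}$. If $\|\beta-\beta_0\|\le\delta_n$ and $A\in\mathcal A(\beta)$, then
$$M_{n,t}(A)\le\xi_{n,t}\{1+d_t(A)^{1/2}/\delta_n\}.$$
Lemmas 3(c) and 4 and the Cauchy–Schwarz inequality give
$$L_n(\widehat\beta,\widehat F)=O_p\{(\delta_n/n)^{1/2}\}=o_p(n^{-2/3}).$$

*Lower bound.* Fix $t\in(0,1/2)$, and let $s=n^{-1/3}$ and $A=A_{t+s}$. Then $d_t(A)=O(s^2)$ and $R_{n,t}(A)=O_p(1/n)$. Uniformly in $z$,
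$$\begin{aligned}\bar m_{t,A}(z)={}&-\alpha\{F_\epsilon(e+u)-F_0(t)\}1(t<u\le t+s)\\&-\alpha\{1-F_\epsilon(e+u)-F_0(t)\}1(t<-u\le t+s)+O(s).\end{aligned}$$
Thus $\operatorname{var}(\bar m_{t,A})/s$ has a positive limit. By the Lindeberg theorem, $s^{-1/2}\mathbb G_n\bar m_{t,A}$ has a nondegenerate normal limit. From (S1),
$$\liminf_nP\{\Gamma_{n,t}(\beta_0)\ge n^{-2/3}\}>0.$$

By Fatou's lemma, the expected Lebesgue measure of $\{t\in(0,1/2):\Gamma_{n,t}(\beta_0)\ge n^{-2/3}\}$ has a positive lower limit. This measure is at most $1/2$, so it exceeds a positive constant with probability bounded away from zero. Since $\Gamma_{n,t}(\beta_0)\ge0$ for all $t$, on that event
$$L_n(\widehat\beta,\widehat F)\ge\int w(t)\Gamma_{n,t}(\beta_0)\,dt\gtrsim n^{-2/3}.$$
This contradicts the upper bound. ∎
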